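# Limits of Local Entry Conditions for Potential-Field Unmanned Aircraft Traffic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety proofs for artificial potential field protocols bound the total energy of a fleet, so their hypotheses tighten as the fleet grows. We ask whether a traffic link can instead admit each aircraft on its own entry errors. We treat every finite-range repulsive potential with positive second derivative down to the minimum separation, and every constant damping gain, with or without velocity alignment. We prove that no fixed entry tolerance is safe for all links. For every $\epsilon>0$ there is a planar fleet, with all velocity errors and all intrusions into the repulsion range below $\epsilon$, in which two aircraft later violate the minimum separation. No disturbance acts, but the link must be long and wide when $\epsilon$ is small. Conversely, a tolerance of order $\ell^{-3/4}$ keeps a link of length $\ell$ safe for all time, at any width and at a throughput proportional to its usable cross-section. For potentials with quadratic onset, the best tolerance therefore lies between two negative powers of $\ell$.

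## 1 Introduction

Zhou, Sun, Hwang and Sun [1] propose to manage small unmanned aircraft systems (sUAS) by broadcasting one artificial potential field (APF) protocol per traffic link. The authority then checks entry conditions and need not review trajectories. The proposal scales only if those conditions do.

The entry condition of [1] keeps the total energy of the link below a threshold no larger than the energy of one conflict. If each aircraft brings a small fixed error, the number admitted at once is bounded however wide the link is. Total energy also underlies the separation guarantees in flocking [3, 4], lane-free traffic [5] and recent formation control [6]. Singular alignment gives an estimate uniform in the fleet size [7], but for an average over pairs.

One might expect the energy condition to be an artifact of the proof. Every aircraft is damped and senses only its neighbors, so errors that are small everywhere should remain small. We show that this expectation is false, and we quantify what remains true.

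The closest impossibility results concern string stability [8, 9] and coherence [10]. They study the response to external disturbances, and in [10] a higher dimension improves performance. Here there is no disturbance, a strongly damped single file is safe, and the second dimension causes the failure. Local energy bounds for large particle systems [11, 12] and extended dissipative systems [13] grow with time, which leaves open whether the growth is real. Static amplification of forces is known in granular matter [14]. To our knowledge, loss of separation from uniformly small errors has not previously been proved for a damped APF protocol.

The contributions are as follows. 1) For convex finite-range potentials, no positive local tolerance prevents loss of separation in all fleets (Theorem 1). If the potential has quadratic onset, the fleet size and the time to failure are polynomial in $1/\epsilon$. 2) A local test with tolerance of order $\ell^{-3/4}$ certifies a link of length $\ell$ under unending arrivals (Theorem 2). 3) The best tolerance valid for all widths thus tends to zero with the length, and for quadratic onset it lies between two powers (Corollary 1).

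Section 2 describes the link. Section 3 contains the model, results and proofs. Section 4 examines the potential used in [1], and Section 5 concludes.

## 2 Elements of the Traffic Link

1. **Link.** The link is $[0,\ell]\times D$, where $\ell\ge1$ and $D$ is a convex polygon. The reference velocity $\hat v\neq0$ points along its axis.
2. **Traffic.** The link is initially empty. Aircraft enter at $\{0\}\times D$, finitely many in each bounded time interval, and several may enter together. They leave at $\{\ell\}\times D$.
3. **Protocol.** Aircraft in the link track $\hat v$ and are repelled by their neighbors and the walls. The unit of length is the range of the mutual repulsion.
4. **Authority.** The authority tests each aircraft once, at entry, using only its state and the distances to its neighbors.

## 3 Problem Formulation and Protocol Analysis

### 3.1 Dynamic model for sUAS

As in [1], feedback linearization reduces each aircraft to a double integrator. Let $q_i$ be its position in the frame moving with $\hat v$, and let $q_{ij}=q_i-q_j$. Write $f=-U'$ and $F(b)=f(|b|)\,b/|b|$. The closed loop is

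$$\ddot q_i=\sum_{j\ne i}F(q_{ij})-\sum_{j\neq i}a(|q_{ij}|)\,\dot q_{ij}-\nabla U_b(q_i)-K\dot q_i. \tag{1}$$

For $a=0$ this is the gradient protocol of [1] with a common gain. The term containing $a$ is the velocity alignment used in flocking.

**Assumption 1.** We have $K>0$ and $0\le r_*<d_{\min}<1$.

- The potential $U\in C^1(r_*,\infty)$ vanishes on $[1,\infty)$. It is smooth with $U''>0$ on $(r_*,1)$, and $U''$ is bounded near $1$.
- The weight $a\ge0$ is locally Lipschitz on $(r_*,\infty)$ and vanishes on $[1,\infty)$.
- The wall potential $U_b\ge0$ is invariant along $\hat v$ and has a locally Lipschitz gradient. It vanishes at distance at least $\hat d_b$ from the walls, and is at least $c_b>0$ where the clearance is at most $d_{b,\min}$. These three constants do not depend on the link.

We say that $U$ has *quadratic onset* if it extends smoothly to $r=1$ from the left with $U''(1^-)>0$. Examples are $(1-r)_+^2$ and Khatib's potential $(1/r-1)_+^2$ [2].

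### 3.2 Problem Formulation

Fix $0<\tilde v<|\hat v|$. The constraints are

$$C_1:\ |\dot q_i|\le\tilde v,\qquad C_2:\ |q_{ij}|\ge d_{\min},\qquad C_3:\ \text{wall clearance}\ge d_{b,\min}.$$

An entering aircraft passes the *local test with tolerance $\epsilon$* if

$$|\dot q_i|\le\epsilon,\qquad U_b(q_i)\le\epsilon^2,\qquad |q_{ij}|\ge1-\epsilon$$

for every other aircraft $j$ that is in the link or enters at the same instant.

Let $\epsilon^*(\ell)$ be the supremum of the tolerances for which all traffic passing the test satisfies $C_1$–$C_3$ for all time, in every link of length $\ell$. A universal local entry rule would require $\inf_\ell\epsilon^*(\ell)>0$.

### 3.3 Control Protocol Analysis

**Theorem 1.** *Let Assumption 1 hold, and consider (1) without walls. For every $\epsilon\in(0,1)$ there are a time $T$ and a finite fleet, with positions and velocities in one plane, such that*

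$$|q_{ij}(0)|>1-\epsilon,\qquad |\dot q_i(0)|<\epsilon\qquad\text{for all } i\ne j,$$

*and some pair has $|q_{ij}(t)|<d_{\min}$ at a time $t\le T$. If $U$ has quadratic onset, then $T$, the fleet size and the initial diameter are at most $C\epsilon^{-C_0}$. Here $C_0$ is absolute, and $C$ depends only on the protocol and $d_{\min}$.*

The fleet is shaped like a fishbone. Many long, slightly compressed *ribs* lean against a straight *trunk*. Their compression diffuses toward the trunk, where their small axial forces add up. Compressed chains buckle, so the main task is to find an exact solution that keeps this shape for long enough.

**Parameters.** Fix $r_*<d_0<d_1<d_{\min}$. We may assume $\epsilon<\min\{d_0^2/8,(1-d_{\min})/2\}$. Only distances of at least $d_0$ will occur, so we replace $U$ on $(-\infty,d_0]$ by its quadratic Taylor polynomial at $d_0$. Then $U$ is convex on $\mathbb R$ and $f$ is Lipschitz. Set

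$$\alpha=\frac{d_0}{16},\quad k_0=\Big\lceil\frac4{d_0}\Big\rceil,\quad p_*=f\Big(1-\frac\epsilon4\Big),\quad \nu=1+\Big\lceil\frac{f(d_0)}{\alpha d_0^2p_*}\Big\rceil,\quad n=\nu k_0,\quad p_0=\frac{p_*}{\nu},$$

$$r_-=1-\frac\epsilon2,\quad r_+=f^{-1}(p_0),\quad g_+=f^{-1}(\alpha p_0),\quad g^*=\frac{1+g_+}2,\quad \kappa=\min_{[d_0,g^*]}U''.$$

Thus $r_-<r_+<g_+<g^*<1$.

The fleet is symmetric under reflection in both coordinate axes. The trunk occupies the points $(x_i,0)$ for $|i|\le n$, with $x_{-i}=-x_i$ and gaps $g_i=x_i-x_{i-1}$. For $1\le j\le\nu$, a rib of $m$ aircraft leaves trunk aircraft $jk_0$ in the direction

$$e_j=\frac{(\alpha_j,1)}{\sqrt{1+\alpha_j^2}},\qquad \alpha_j=\alpha\Big(1+\frac j\nu\Big).$$

Its aircraft are labeled $(j,k)$ for $1\le k\le m$, and $(j,0)$ denotes trunk aircraft $jk_0$. The other ribs are mirror images. The *edges* are the consecutive pairs along the trunk and along the ribs.

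Two parameters remain free: a small number $h$ and the rib length $m$. We write $A\lesssim B$ or $A=O(B)$ when $|A|\le\Gamma B$ with $\Gamma$ independent of $h$, $m$, time and the aircraft. "Small" means smaller than $1/\Gamma$ for such a constant.

Every $\Gamma$ below is bounded by a polynomial of absolute degree in $\epsilon^{-1}$, $\nu$, $p_0^{-1}$, $\kappa^{-1}$, $(1-g_+)^{-1}$, $\|U\|_{C^4[d_0,g^*]}$ and the constant of Lemma 2. For quadratic onset, $f(r)$ is comparable to $1-r$, and each of these quantities is at most $C\epsilon^{-2}$.

If every rib pushes with force $p$, the trunk is in equilibrium when

$$\sum_{k<i\le l}f(x_l-x_k)=pL_i\quad(1\le i\le n),\qquad L_i=2\sum_{j:\,jk_0\ge i}e_j\cdot(1,0). \tag{2}$$

Note that $\alpha\le L_i\le\nu$ and $L_1\ge\alpha\nu$.

**Lemma 1.** *There is a map $p\mapsto g(p)\in\mathbb R^n$, with Lipschitz constant $O(1)$, such that:*

*(i) $1-\epsilon/4\le g_i(p_0)\le g_+$ for all $i$.*

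*(ii) If $p\ge p_0$ and $\min_i g_i(p)\ge d_0$, then $g(p)$ solves (2), $\max_i g_i(p)\le g_+$, and $p<p_*$.*

*Proof.* Let $\tilde U$ equal $U$ on $(-\infty,g^*]$ and its quadratic Taylor polynomial at $g^*$ beyond. Let $\mathcal V(g)$ be half the energy of the symmetric trunk, computed with $\tilde U$ for adjacent pairs and with $U(x_l-x_k)$ for the other pairs $k<l$.

The function $\mathcal V(g)+pL\cdot g$ is $\kappa$-strongly convex. Its minimizer $g(p)$ is therefore Lipschitz with constant $|L|/\kappa$. It solves (2) with $-\tilde U'$ in place of $f$ for the adjacent pair. At $p=p_0$ the solution is $g_i=f^{-1}(p_0L_i)$, which gives (i).

For (ii), suppose $g_i>g_+$. Since $g_++d_0>1$, only the adjacent pair contributes to the $i$-th equation. Hence $-\tilde U'(g_i)=pL_i\ge f(g_+)$, contradicting strict convexity. So all gaps are at most $g_+$, and (2) holds.

At most $d_0^{-2}$ interacting pairs straddle the first gap. Therefore $p\alpha\nu\le f(d_0)/d_0^2$, which gives $p<p_*$. ∎

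Next we describe the spacing along a rib. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Consider

$$Kr_\tau=(U''(r)r_s)_s,\qquad r(s,0)=r_-+(r_+-r_-)\chi(|s|),\qquad s\in\mathbb R. \tag{3}$$

**Lemma 2.** *Problem (3) has a smooth solution, even in $s$, with values in $[r_-,r_+]$. There is $\tau_*\le128K/\kappa$ with $f(r(0,\tau_*))\ge p_*$. On $[0,\tau_*]$, the function $r-r_-$ and its derivatives of order at most four are bounded by $\Gamma e^{-|s|}$. For quadratic onset, $\Gamma$ is independent of $\epsilon$.*

*Proof.* We use the following classical fact [16, Ch. V, §8, with Schauder estimates]. Suppose that $\mathcal D$ is bounded below by a positive constant, and that $\mathcal D$ and the initial datum are bounded together with all their derivatives. Then $r_\tau=(\mathcal D(r)r_s)_s$ has a unique bounded smooth solution. On bounded time intervals its derivatives are bounded in terms of these data.

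Apply this to an extension of $U''/K$ from $[r_-,r_+]$. For quadratic onset, one extension serves for all $\epsilon$. Uniqueness gives evenness, and the maximum principle gives the range.

The function $u=f(r_-)-f(r)\ge0$ solves $u_\tau=\mathcal D(r)u_{ss}$. Comparison with $f(r_-)\exp(4\tau\max\mathcal D-2(s-2))$ shows that it decays like $e^{-2|s|}$. Interpolation with the bounds on higher derivatives gives the stated decay.

Finally, let $w=r-r_-$. In $L^2(\mathbb R)$ we have

$$\frac{d}{d\tau}\|w\|^2\le-\frac{2\kappa}K\|w_s\|^2,\qquad w(0,\tau)^2\le\|w\|\,\|w_s\|,\qquad \|w(\cdot,0)\|^2\le4(r_+-r_-)^2.$$

Hence $\int_0^\infty w(0,\tau)^4\,d\tau\le8K(r_+-r_-)^4/\kappa$. At some $\tau_*\le128K/\kappa$ we therefore have $w(0,\tau_*)\le(r_+-r_-)/2\le\epsilon/4$, that is, $r(0,\tau_*)\le1-\epsilon/4$. ∎

**The reference motion.** Write $p(s,\tau)=f(r(s,\tau))$ and $\xi(s,\tau)=\int_0^sr(s',\tau)\,ds'$. By (3) and evenness,

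$$K\xi_\tau=-p_s. \tag{4}$$

Let $P(\tau)=p(0,\tau)$ for $\tau\ge0$, and $P(\tau)=p_0$ for $\tau<0$. By Lemmas 1 and 2, there is a first time $\tau_1\le\tau_*$ at which $\min_i g_i(P(\tau_1))=d_1$. The Lipschitz bounds give $\tau_1\gtrsim1$. Put $T=\tau_1h^{-2}$.

Let $x(p)$ be the trunk with gaps $g(p)$. For $0\le t\le T$, define

$$\bar x(t)=\int_{t-1}^t x(P(h^2t'))\,dt',$$

$$\bar q_{j,k}(t)=\big(\bar x_{jk_0}(0)+\chi(hk)[\bar x_{jk_0}(t)-\bar x_{jk_0}(0)],\,0\big)+h^{-1}\xi(hk,h^2t)\,e_j .$$

Then $\dot{\bar x}$, $\ddot{\bar x}$ and $\bar x-x(P(h^2t))$ are $O(h^2)$. The gaps of $\bar x$ lie in $[d_1,g_+]$, and one of them equals $d_1+O(h^2)$ at time $T$. All reference velocities are $O(h)$. With $\tau=h^2t$, the rib edges $\bar b_{j,k}=\bar q_{j,k}-\bar q_{j,k-1}$ satisfy

$$\bar b_{j,k}=r(hk,\tau)e_j+O(h),\qquad |\dot{\bar b}_{j,k}|\lesssim h^2e^{-hk}. \tag{5}$$

Let $\mathcal Z$ be the Euclidean space of planar displacements of the fleet that respect both reflections. For $z\in\mathcal Z$, let $Bz$ be the list of differences along the edges. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum over aircraft or edges. The central aircraft is fixed, so

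$$|z^{\rm tr}|\lesssim|Bz|,\qquad |z_{j,k}|\lesssim\sqrt k\,|Bz|\quad(k\ge1), \tag{6}$$

where $z^{\rm tr}$ is the trunk part of $z$.

Let $\Psi$ be the total pair potential. Let $\mathcal A(q)$ be the positive semidefinite matrix for which the alignment term in (1) is $-\mathcal A(q)\dot q$. For now, apply an external force $G(t)$ that equals $-F(\bar b_{j,m+1})$ on aircraft $(j,m)$, is mirrored on the other ribs, and vanishes elsewhere. The forced system is

$$\ddot q+K\dot q+\mathcal A(q)\dot q+\nabla\Psi(q)=G. \tag{7}$$

**Lemma 3.** *Take $\delta$ small and then $h$ small. Let $z\in\mathcal Z$ satisfy $|Bz|_\infty\le\delta$.*

*(i) In $\bar q+z$, the trunk gaps lie in $[d_0,g^*]$ and the rib edges have lengths in $(1-\epsilon,g^*]$. Every pair other than a rib edge or a pair of trunk aircraft is at distance greater than $1$.*

*(ii) The residual*

$$R(t,z)=\ddot{\bar q}+K\dot{\bar q}+\mathcal A(\bar q+z)\dot{\bar q}+\nabla\Psi(\bar q)-G$$

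*satisfies $|R|\lesssim h^{3/2}$ and $|R\cdot y|\lesssim h^{1/2}|By|$ for all $y\in\mathcal Z$.*

*Proof.* (i) The length bounds follow from (5) and the bounds on $\bar x$. We can also arrange that, on every edge of rib $j$, the ratio of the horizontal to the vertical component is within $\alpha/(2\nu)$ of $\alpha_j$. Each rib edge then rises by more than $3/4$. This separates nonconsecutive aircraft of one rib, ribs on opposite sides of the trunk, and the trunk from rib aircraft with $k\ge2$.

The first edge of a rib has horizontal component at most $3\alpha$. The squared distance from $(j,1)$ to a trunk aircraft at distance $g\ge d_0$ from $(j,0)$ is therefore at least

$$(1-\epsilon)^2+g^2-6\alpha g\ge1-2\epsilon+\tfrac58d_0^2>1.$$

Now let $j<j'$ and $\sigma=\alpha_j+\alpha/(2\nu)$. The linear function $(x,y)\mapsto x-\sigma y$ is at most $x_{jk_0}$ on rib $j$, and at least $x_{j'k_0}\ge x_{jk_0}+4$ on rib $j'$. These ribs are thus more than $1$ apart. Finally, ribs on the right have $x\ge4$, which separates them from those on the left.

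(ii) At $(j,k)$, including $k=m$, the component of $\nabla\Psi(\bar q)-G$ is $F(\bar b_{j,k+1})-F(\bar b_{j,k})$. By Lemma 2,

$$\bar b_{j,k+1}-\bar b_{j,k}=h\,r_s(hk,\tau)e_j+O(h^2e^{-hk}).$$

Together with (5), this shows that the component equals $h\,p_s(hk,\tau)e_j+O(h^2e^{-hk})$. By (4),

$$K\dot{\bar q}_{j,k}=-h\,p_s(hk,\tau)e_j+O(h^2e^{-hk}),$$

so the leading terms cancel. The acceleration and alignment terms are also $O(h^2e^{-hk})$. Thus $|R_{j,k}|\lesssim h^2e^{-hk}$.

Since $r_s(0,\tau)=0$ and $\chi(h)=1$, we have $\bar b_{j,1}=r(0,\tau)e_j+O(h^2)$. Equation (2) then shows that $R=O(h^2)$ on the trunk. Summing these bounds and using (6) proves (ii). ∎

The longitudinal motion of a rib is stable forward in time, while its transverse motion is unstable. The next lemma handles both at once by seeking a correction that is periodic in time. We use a multiplier that changes sign on the unstable directions, a device familiar from periodic problems [18].

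**Lemma 4.** *For small $h$ and all $m\ge k_1$, where $k_1=O(1)$, equation (7) has a solution $q=\bar q+z$ on $[0,T]$ with*

$$|Bz|_\infty\lesssim h^{1/16},\qquad |\dot z|_\infty\lesssim h^{1/6}.$$

*Proof.* **Step 1: a periodic problem.** Put

$$W(t,z)=\Psi(\bar q+z)-\Psi(\bar q)-\nabla\Psi(\bar q)\cdot z.$$

Extend $\bar q$ evenly to $[-T,T]$, set $R=0$ on $(-T,0)$, and extend both with period $2T$.

On a rib with direction $e$, let $\Sigma=ee^{\mathsf T}-e^\perp(e^\perp)^{\mathsf T}$. Write $\zeta$ for the entry of $Bz$ on an edge, and define

$$Q(z)=\frac12\sum_{\text{trunk edges}}|\zeta|^2+\frac12\sum_{\text{rib edges}}\zeta\cdot\Sigma\zeta,\qquad W_\lambda=\lambda W+(1-\lambda)Q.$$

For $0\le\lambda\le1$, consider $2T$-periodic solutions in $\mathcal Z$ of

$$\ddot z+K\dot z+\lambda\mathcal A(\bar q+z)\dot z+\nabla W_\lambda(t,z)=-\lambda R(t,z). \tag{8}$$

At $\lambda=1$, such a solution gives a solution of (7) on $[0,T]$. In Steps 2–4 we assume $|Bz|_\infty\le\delta$ and $|\dot z|_\infty\le1$ at all times. We derive the bounds of the lemma uniformly in $\lambda$ and $m$.

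**Step 2: the multiplier.** By Lemma 3, $W_\lambda$ is the sum of a trunk term $V_\lambda(t,z^{\rm tr})$ and one term for each rib edge. Let $\phi$ be the gradient of a rib term with respect to its $\zeta$. The Hessian of $b\mapsto U(|b|)$ at $re$ is

$$U''(r)\,ee^{\mathsf T}-\frac{f(r)}r\,e^\perp(e^\perp)^{\mathsf T}.$$

Let $\mu=\frac12\min\{1,\kappa,p_0\}$. For small $\delta$ and $h$, this formula and the convexity of $U$ give

$$\Sigma\zeta\cdot\phi\ge\mu|\zeta|^2,\qquad |\phi|\lesssim|\zeta|,\qquad \nabla V_\lambda\cdot z^{\rm tr}\ge\mu\sum_{\text{trunk edges}}|\zeta|^2. \tag{9}$$

On each rib, let $\eta_k$ be the component along $e^\perp$ of the displacement of its $k$-th aircraft, $0\le k\le m$. Define $Jz$ by replacing $\eta_k$ with

$$2(1-k/k_1)_+\,\eta_0-\eta_k$$

and leaving the trunk and all longitudinal components unchanged. The formula is consistent at $k=0$.

On a rib edge, $BJz$ equals $\Sigma\zeta$, apart from an error of size $2|\eta_0|/k_1$ on the first $k_1$ edges. By (6), (9) and Cauchy–Schwarz,

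$$\nabla W_\lambda\cdot Jz\ge\big(\mu-O(k_1^{-1/2})\big)|Bz|^2,$$

where the implied constant is independent of $k_1$. Fix $k_1=O(1)$ so that the right side is at least $\frac\mu2|Bz|^2$.

We can write $J=S+E$, where $S$ reverses $\eta_k$ for $k\ge1$ and is symmetric. Moreover,

$$|Ez|\lesssim|Bz|,\qquad |Jz|\lesssim|z|,\qquad |BJz|\lesssim|Bz|.$$

**Step 3: integral bounds.** Let $X=\|Bz\|_{L^2}$ and $Y=\|\dot z\|_{L^2}$, taken over one period. Multiply (8) by $Jz$ and integrate.

The acceleration contributes $O(Y^2)$ after integration by parts. Since $\int\dot z\cdot Sz=0$, the damping contributes $O(XY)$, as does the alignment. By Lemma 3, the residual contributes $O(h^{1/2}T^{1/2}X)$. Hence $X^2\lesssim Y^2+XY+h^{-1/2}X$, and so

$$X\lesssim Y+h^{-1/2}. \tag{10}$$

Next multiply (8) by $\dot z$. Almost everywhere,

$$\Big|\frac d{dt}W_\lambda-\nabla W_\lambda\cdot\dot z\Big|\lesssim h^2\big(|Bz|^2+|Bz|\big).$$

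Indeed, on a rib edge the difference is a Taylor remainder $O(|\zeta|^2)$ multiplied by $\dot{\bar b}$. For a trunk pair with reference distance $\bar g$ and relative displacement $\zeta$, it is $\lambda$ times

$$[U'(\bar g+\zeta)-U'(\bar g)]\,\dot{\bar g}-\zeta\,\frac d{dt}U'(\bar g)=O(h^2|\zeta|).$$

This uses only that $U'$ is Lipschitz, so trunk pairs may cross the edge of the interaction range.

Since $\mathcal A\ge0$ and $\|R\|_{L^2}\lesssim h^{1/2}$, integration gives $Y^2\lesssim h+h^2X^2+hX$. Combining this with (10), for small $h$, we obtain

$$X\lesssim h^{-1/2},\qquad Y\lesssim h^{1/4}. \tag{11}$$

**Step 4: pointwise bounds.** By (11),

$$\sup_t|Bz|^2\lesssim X^2/T+XY\lesssim h^{-1/4}.$$

Let $\Phi(t)=\nabla W_\lambda(t,z(t))$. The pair forces are Lipschitz, so (5) gives $|\dot\Phi|\lesssim|\dot z|+h^{3/2}$. Average (8) against a fixed smooth bump of unit width centered at $t$, and integrate the acceleration by parts. The resulting average of $\Phi$ is $O(Y+h^{3/2})$. It differs from $\Phi(t)$ by $O(Y+h^{3/2})$ as well. Therefore $|\Phi(t)|\lesssim h^{1/4}$ for all $t$.

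Along a rib, $\Phi_k=\phi_k-\phi_{k+1}$, with $\phi_{m+1}=0$. Consequently,

$$|\phi_k|^2=\sum_{l=k}^m\big(|\phi_l|^2-|\phi_{l+1}|^2\big)\lesssim|Bz|\,|\Phi|\lesssim h^{1/8}.$$

By (9), $|\zeta|\lesssim h^{1/16}$ on every rib edge.

On the trunk, $\nabla V_\lambda$ differs from $\Phi$ only by the vectors $\phi_1$ of the attached ribs. Thus $|\nabla V_\lambda|\lesssim h^{1/16}$, and (6) and (9) give the same bound on the trunk edges.

Equation (8) also gives $|\ddot z_i|\lesssim1$ for each aircraft. If $|\dot z_i|$ takes the value $v$, it stays above $v/2$ for a time $\gtrsim v$. Hence $v^3\lesssim Y^2$, that is, $|\dot z|_\infty\lesssim h^{1/6}$.

**Step 5: existence.** In the space of $2T$-periodic $C^1$ maps into $\mathcal Z$, let

$$\mathcal O=\{z:\ \max_t|Bz|_\infty<\delta,\ \max_t|\dot z|_\infty<1\}.$$

This set is open and bounded. The periodic operator $\mathcal L=\partial_t^2+K\partial_t-1$ is invertible, and its inverse maps $L^\infty$ compactly into $C^1$. Equation (8) is the fixed point problem

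$$z=-\mathcal L^{-1}\big(z+\lambda\mathcal A\dot z+\nabla W_\lambda+\lambda R\big).$$

For small $h$, Step 4 excludes fixed points on $\partial\mathcal O$. At $\lambda=0$ the map is linear, so its Leray–Schauder degree on $\mathcal O$ is $\pm1$. Homotopy invariance of the degree [17, §8] yields a fixed point at $\lambda=1$. ∎

*Proof of Theorem 1.* Let $q$ be given by Lemma 4. For small $h$, Lemmas 1 and 3 show that its initial state satisfies the required inequalities. At time $T$, one trunk gap is at most $d_1+O(h^{1/16})$. It remains to remove the force $G$.

Let $q'$ solve the unforced system from the same initial state, and suppose that it satisfies $C_2$ on $[0,T]$. In both solutions all distances are at least $d_0$. Each aircraft therefore has a bounded number of neighbors and feels a bounded potential force. Alignment cannot increase the largest speed, so damping bounds all speeds by a constant $v_1$ independent of $h$ and $m$. Two aircraft that interact in either solution thus start within $D_1=1+2v_1T$ of each other.

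Let $\Delta_l(t)$ be the largest value of $|q_i-q_i'|+|\dot q_i-\dot q_i'|$ among aircraft starting within $n+lD_1$ of the origin. Always $\Delta_l\le2v_1(1+T)$. The forced aircraft start at distance at least $3m/4$. As long as $n+lD_1<3m/4$, the Lipschitz bounds on the interactions give

$$\Delta_l(t)\le c_1\int_0^t\Delta_{l+1}(t')\,dt',$$

with $c_1\ge1$ independent of $h$ and $m$.

Take $l=\lceil9c_1T\rceil$ and $m=k_1+\lceil2(n+lD_1)\rceil$. Iterating,

$$\Delta_0(T)\le2v_1(1+T)\frac{(c_1T)^l}{l!}\le2v_1(1+T)\,3^{-l}.$$

For small $h$, a pair of trunk aircraft in $q'$ is then closer than $d_{\min}$ at time $T$, a contradiction.

Finally, $T\lesssim h^{-2}$ and $m\lesssim h^{-4}$, and the fleet has $2n+1+4\nu m$ aircraft. For quadratic onset, all the smallness conditions hold with $h=c\epsilon^{C_0'}$ for an absolute exponent $C_0'$. This proves the polynomial bounds. ∎

**Remark 1.** By continuous dependence, the violation persists on an open set of three-dimensional initial states. This set may be extremely thin. Theorem 1 rules out a worst-case certificate and makes no claim about typical traffic.

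### 3.4 Entry Condition Design

The mechanism above needs a long time to act. In a finite link, aircraft carry their energy out before it can concentrate. The proof below uses localized energy in the manner of [11–13].

**Theorem 2.** *Under Assumption 1 there is $c>0$, independent of the link, with the following property. If $D$ has diameter at most $w$, where $w\ge1$, and*

$$\epsilon^2\,\ell^{1/2}\min\{\ell,w^2\}\le c,$$

*then all traffic passing the local test with tolerance $\epsilon$ satisfies $C_1$–$C_3$ for all time.*

*Proof.* Constants $C$ in this proof do not depend on the link or on $\epsilon$. Write $v_i=\dot q_i$ and

$$H_i=\tfrac12|v_i|^2+U_b(q_i)+\tfrac12\sum_{j\neq i}U(|q_{ij}|),\qquad H_*=\min\{\tfrac12\tilde v^2,\ \tfrac12U(d_{\min}),\ c_b\}.$$

The constraints hold while every $H_i<H_*$. We work before the first time at which this fails. Each aircraft then has a bounded number of neighbors. Also $f^2\le CU$ on $[d_{\min},\infty)$, since $U''$ is bounded there.

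Fix a time $t$ and the position $y$ of an aircraft present at that time. For $\rho\geq1$, set

$$\theta(q)=\exp\big(-\sqrt{1+|q-y|^2}/\rho\big),\qquad \theta_i=\theta(q_i),\qquad \mathcal E=\sum_i\theta_iH_i.$$

Between entries and exits,

$$\begin{aligned}\dot{\mathcal E}={}&-K\sum_i\theta_i|v_i|^2+\sum_iH_i\nabla\theta(q_i)\cdot v_i+\frac12\sum_{i<j}(\theta_i-\theta_j)F(q_{ij})\cdot(v_i+v_j)\\&-\sum_{i<j}a(|q_{ij}|)(v_i-v_j)\cdot(\theta_iv_i-\theta_jv_j).\end{aligned}$$

We have $|\nabla\theta|\le\theta/\rho$, and $|\theta_i-\theta_j|\le C\theta_i/\rho$ for interacting pairs. Both $H_i$ and $|F(q_{ij})|$ are at most $C\sqrt{H_i}$. In the last sum,

$$(v_i-v_j)\cdot(\theta_iv_i-\theta_jv_j)\ge\tfrac12(\theta_i-\theta_j)(|v_i|^2-|v_j|^2).$$

For $\rho$ above a fixed constant, it follows that

$$\dot{\mathcal E}\le-\frac K2\sum_i\theta_i|v_i|^2+\frac C\rho\sum_i\theta_i\sqrt{H_i}\,|v_i|\le\frac{C'}{\rho^2}\,\mathcal E.$$

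Exits decrease $\mathcal E$. An entry at time $t_i$ and position $y_i$ adds at most $C\epsilon^2\theta(y_i)$. Therefore

$$\mathcal E(t)\le C\epsilon^2\sum_{t_i\le t}\exp\Big(\frac{C'(t-t_i)}{\rho^2}-\frac{|y_i-y|}\rho\Big).$$

In the moving frame, $y_i$ has axial coordinate $-|\hat v|t_i$, while that of $y$ is at most $\ell-|\hat v|t$. Thus $|\hat v|(t-t_i)\le|y_i-y|+\ell$. Taking $\rho=C''\sqrt\ell$ with $C''$ large gives

$$\mathcal E(t)\le C\epsilon^2\sum_{t_i\le t}e^{-|y_i-y|/(2\rho)}.$$

Each unit cube contains boundedly many points $y_i$. To see this, note that the corresponding entries occur within a time $1/|\hat v|$. Split this time into two equal intervals. The aircraft entering during one of them are all still present at the last of their entries, since $\ell\ge1$. They then lie in a region of bounded size and are $d_{\min}$-separated.

The last sum is consequently at most $C\rho\min\{\rho,w\}^2$. Since $\theta(y)\ge e^{-1}$, we obtain

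$$H_i(t)\le C\epsilon^2\ell^{1/2}\min\{\ell,w^2\}.$$

For small $c$, this is at most $H_*/4$. An entry event changes any $H_i$ by at most $C\epsilon^2\le H_*/4$. Hence $H_*$ is never reached. ∎

**Remark 2.** Let $A$ be the area of the part of $D$ where $U_b=0$. That region contains a $1$-separated set of at least $A/\pi$ points. By $C_1$, a wave entering at those points clears the entrance by one unit within time $1/(|\hat v|-\tilde v)$. The test therefore admits a sustained throughput of at least $(|\hat v|-\tilde v)A/\pi$, with each aircraft allowed its own velocity error $\epsilon$.

**Corollary 1.** *Under Assumption 1, $\epsilon^*(\ell)\ge c\,\ell^{-3/4}$ and $\epsilon^*(\ell)\to0$ as $\ell\to\infty$. If $U$ has quadratic onset, there is an absolute $\gamma>0$ such that*

$$c\,\ell^{-3/4}\le\epsilon^*(\ell)\le C\,\ell^{-\gamma}\qquad\text{for all large }\ell.$$

*Proof.* The lower bound follows from Theorem 2. For the upper bound, place the fleet of Theorem 1 in the entrance plane, so that it enters as one wave and passes the test. Its speeds are bounded until $C_2$ fails, so it does not feel the walls of a sufficiently wide link. If $\ell>|\hat v|T$, it loses separation before leaving. Hence $\epsilon^*(\ell)\le\epsilon$ for such $\ell$. For quadratic onset, use $T\le C\epsilon^{-C_0}$. ∎

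**Remark 3.** The transverse direction is essential, as the known monotonicity of strongly damped chains [15] shows. Consider a fixed fleet on a line, with $a=0$, no walls, and $K^2\ge8\sup_{(d_{\min},1)}U''$. Put $s_i=g_i+2\dot g_i/K$. While all gaps exceed $1/2$,

$$\dot g_i=\tfrac K2(s_i-g_i),\qquad \dot s_i=\tfrac K2(g_i-s_i)+\tfrac2K\big(2f(g_i)-f(g_{i-1})-f(g_{i+1})\big),$$

with missing neighbors omitted. For any $\underline g>\max\{d_{\min},1/2\}$, this vector field is inward or tangent on every face of $\{g_i\ge\underline g,\ s_i\ge\underline g\text{ for all }i\}$. For small $\epsilon$, initial errors of size $\epsilon$ therefore keep all gaps at least $1-(1+4/K)\epsilon$ forever, for every fleet size.

### 3.5 Hardware/Software Requirement

A larger gain, a stiffer convex potential or added velocity alignment cannot produce a universal tolerance, since Theorem 1 covers all of them.

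A convex potential with a pole at $r_*$ does keep aircraft farther apart than $r_*$. However, Theorem 1 applies to every $d_{\min}>r_*$. No local tolerance then guarantees a margin to the pole, or a bound on the pair forces that the aircraft must compute, uniformly in the fleet size. Under the local test, the required navigation accuracy has to depend on the size of the link, and Theorem 2 gives a sufficient specification.

## 4 Numerical Example

This section evaluates the hypotheses for the potential simulated in [1]; it reports no simulation. In meters, that potential is

$$U(r)=\log\cosh(10-\sigma(r))\quad\text{for }\sigma(r)<10,\qquad \sigma(r)=\frac{\sqrt{1+0.9r^2}-1}{0.9}.$$

Its range is $\sqrt{110}\approx10.488$, which exceeds the desired separation of $10$. Within the range,

$$U''=\operatorname{sech}^2(10-\sigma)\,\sigma'^2-\tanh(10-\sigma)\,\sigma''.$$

At $r=7.2$ the first term exceeds $0.0044$, while $\sigma''<0.0031$. The first term increases with $r$ and $\sigma''$ decreases. Hence $U''>0$ from $7.2$ to the end of the range, and the onset is quadratic.

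Theorem 1 gives a fleet with all separations above $10.48$ m and arbitrarily small velocity errors in which two aircraft later come within $7.3$ m. This fleet already meets the separation objective of [1] when it enters.

This potential is not convex down to the $1.5$ m limit of [1], so the theorem does not reach that limit. It does reach it when $\sigma(r)$ is replaced by the Euclidean distance $r$.

## 5 Conclusion

For convex finite-range APF protocols, uniformly small errors can concentrate into a loss of separation despite damping. The dependence of safety conditions on the size of the system is therefore a property of the dynamics. A local entry test still certifies a finite link at a throughput proportional to its usable area, provided its tolerance decreases as a power of the length.

Three questions remain open: the exact exponent in Corollary 1, whether a fixed positive tolerance can serve an infinitely long link of fixed width, and whether the compression can be continued through a nonconvex part of the potential.
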